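# Pointwise Convergence Rate of Moments for Definable Features of a Noisy Tame Cost: Exponent 1/2 under Power Expansions, No Positive Exponent in General

Claude

*Autonomous unpublished manuscript*

***Abstract*— A continuous function $L$ on the unit cube is measured $n$ times in additive noise. Suppose that $L$ is definable in an o-minimal structure whose functions of one variable have asymptotic expansions in real powers; subanalytic functions are the basic example. We prove that every number determined from $L$ by a first-order formula, and unaffected by adding a constant to $L$, can be estimated with error $O(n^{-1/2+\varepsilon})$ in $L_q$ for all $\varepsilon>0$ and $q<\infty$. Examples are the coordinates of a global minimizer, a saddle point or a Nash equilibrium. No smoothness, convexity or nondegeneracy is assumed, and the noise may be any sequence with bounded moments that is independent of the randomization. The estimator depends only on the formula. It is not recursive, and the bound is not uniform in $L$. For convex $C^2$ costs of this kind, extrapolation from $O(\log n)$ runs of two-measurement SPSA gives exponents arbitrarily close to $1/2$. O-minimality alone is not sufficient: every procedure fails to attain any polynomial rate at some smooth, strictly convex cost of one variable definable in $\mathbb R_{\mathrm{an},\exp}$.**

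***Index Terms*— Degenerate minima, extrapolation, moment bounds, o-minimal structures, simultaneous perturbation stochastic approximation.**

## I. Introduction

This paper asks which properties of a cost function make the error exponent $1/2$ attainable when only noisy values can be measured. The starting point is Gerencsér's analysis [10] of Spall's simultaneous perturbation stochastic approximation (SPSA) method [19]. He showed that randomization neutralizes arbitrary bounded noise, and that difference schemes of high order bring the exponent of all moments of the error arbitrarily close to $1/2$. The second result requires a very smooth cost, a positive definite Hessian and a stable associated differential equation.

Higher order schemes go back to Fabian [8]. For smooth, strongly convex costs the minimax rates are now known, including their dependence on the dimension [16], [1], [22].

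Without curvature the known rates are much slower. At the cost $|\theta|^k$ the local minimax rate is $n^{-1/(2k-2)}$, even if gradients are measured [23]. For analytic costs the rates of stochastic gradient search are governed by the Łojasiewicz exponent [20]. For locally Lipschitz tame costs, meaning those definable in an o-minimal structure, the limit points of the stochastic subgradient method are critical [3], but this result comes with no rate.

The main advance here is that, for a fixed cost, the hypotheses of smoothness, curvature and stability can all be replaced by one structural hypothesis: tameness with power expansions. Under this hypothesis the exponent $1/2$ is attained for *every* quantity that can be defined from the cost by a first-order formula (Theorem 2.1). Global minimization, minimax design, games and bilevel problems are thus covered together, however degenerate their solutions are. For convex $C^2$ costs in this class we also give a version built from ordinary SPSA runs (Theorem 2.2).

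The second advance is that tameness by itself does not suffice. Once the exponential is admitted along with the analytic functions, no positive exponent can be guaranteed (Theorem 2.3).

The upper bounds hold for each fixed cost, and they cannot be uniform. For even $k$, the costs $(\theta-\frac12)^k$ and $(\theta-\frac12)^k-n^{-1/2}\theta$ cannot be reliably distinguished, and the distance between their minimizers is of order $n^{-1/(2k-2)}$. A similar gap between pointwise and minimax rates is known for finite mixtures [11]. Our general estimator shows what is attainable and is not proposed for practical use.

Several ideas are borrowed. Extrapolation along a fractional power series is used to compute singular roots of known equations in [15], and extrapolation in a smoothing or discretization parameter is studied in [2], [9]. Filters fitted to the data come from [12]. Our choice of tuning constants combines identification in the limit (cf. [4]) with Lepskii's intersection of intervals [13]. The induction in the Appendix is in the spirit of [21]. The main new tool is Lemma 3.2, by which nested quantiles of a tame function are *exactly* unaffected by small errors near its singularities.

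## II. The Problem Formulation

Let $D=[0,1]^p$. The Euclidean norm is $|\cdot|$ and the supremum norm is $\|\cdot\|_\infty$. As in [10], $X_n=O_M(r_n)$ means that $E^{1/q}|X_n|^q=O(r_n)$ for every $q<\infty$. The constants $C$ and $\gamma>0$ may change from line to line and may depend on $L$.

The unknown function is $L:D\to\mathbb R^\nu$. Vector values allow for several players or levels. The measurements are
$$y_k=L(\theta_k)+\epsilon_k,\qquad k=1,\dots,n .$$

An *o-minimal structure* is a family of subsets of the spaces $\mathbb R^k$, called definable, with the following properties. It contains the semialgebraic sets, it is closed under Boolean operations, products and projections, and its subsets of $\mathbb R$ are finite unions of points and intervals. A function is definable if its graph is. The standard facts that we use are listed in the Appendix.

*Condition 2.1:* $L$ is continuous and definable in an o-minimal structure *with power expansions*. This means that for every definable $\phi:(0,1)\to\mathbb R$ with a finite limit at $0$, and every $A>0$,
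$$\phi(t)=\phi(0+)+\sum_{\lambda\in\Lambda}a_\lambda t^\lambda+O(t^A),\qquad t\to0, \tag{1}$$
where $\Lambda\subset(0,A]$ is finite or, more generally, well ordered with $\sum|a_\lambda|<\infty$.

The structure $\mathbb R_{\rm an}$, generated by analytic functions restricted to compact cubes, has power expansions by Puiseux's theorem. So does the larger structure of [7], which contains all real powers. So do the quasianalytic structures of [18], by the curve selection lemma proved there; these contain nowhere analytic functions. Costs satisfying Condition 2.1 include maxima of finitely many analytic functions, the spectral radius of an analytic matrix family, and the $H_\infty$-norm of an analytic family of stable finite-dimensional systems.

*Condition 2.2:* $\epsilon_k=O_M(1)$, and the sequence $(\epsilon_k)$ is independent of the randomization used by the experimenter.

Both noise models of [10], $L$-mixing noise and arbitrary bounded noise, satisfy this condition. A constant can be moved from $L$ into such a noise, so in Theorem 2.1 we normalize $\int_DL=0$.

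*Features:* Consider a formula with one free real variable. It is built from polynomial equations and inequalities and the relation "$\theta\in D$ and $L(\theta)=y$," using "and," "or," "not" and quantifiers over real variables. If exactly one number $T=T(L)$ satisfies the formula, we call $T$ a *feature* of $L$.

The coordinates of the lexicographically first global minimizer, saddle point, Nash equilibrium or solution of a bilevel problem are features whenever that point exists. So are the Lipschitz constant of $L$ and the eigenvalues of its Hessian at the minimizer, when they exist. The normalization affects none of these.

*Extrapolation:* For a polynomial $P(z)=\sum p_jz^j$ and a sequence $\phi$, put
$$P\phi(s)=\sum_j p_j\phi(s+j),\qquad \|P\|=\sum_j|p_j| .$$
For an integer $S\ge1$ let $\mathcal P_S$ be the set of real polynomials with $\deg P\le S$, $P(1)=1$ and $\|P\|\le2^S$. Given $\phi(S),\dots,\phi(3S)$, define
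$$R_S(x;\phi)=\min_{P\in\mathcal P_S}\ \max_{S\le s\le2S}|P\phi(s)-x| . \tag{2}$$
The *extrapolated value* of $\phi$ is the least minimizer of $R_S(\cdot\,;\phi)$ on $[0,1]$. It can be found by linear programming. It takes the place of the fixed difference schemes of [10, Sec. IV], which cannot be used because the exponents in (1) are unknown.

*Theorem 2.1:* Fix a formula, and let the $\theta_k$ be independent and uniform on $D$. There are estimators $\hat T_n$, depending only on the formula and the data, with the following property. If Conditions 2.1 and 2.2 hold, $\int_DL=0$, and the formula defines a feature $T$ of $L$, then
$$\hat T_n-T=O_M(n^{-1/2+\varepsilon})\qquad\text{for every }\varepsilon>0 .$$

*Remark:* The estimator does not know the structure in which $L$ is definable. By the Borel–Cantelli lemma the same rate holds almost surely.

For convex costs the uniform design can be replaced by SPSA runs. Let $\Delta_k$ have independent symmetric $\pm1$ entries, and let $M_k^\pm$ be measurements at $\vartheta_{k-1}\pm c\Delta_k$. With $\mathrm{Pr}_D$ denoting projection onto $D$, start from $\vartheta_0=0$ and put
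$$\vartheta_k=\mathrm{Pr}_D\Big[\vartheta_{k-1}-\frac{2}{\lambda k}G_k\Big],\qquad G_k=\frac{M_k^+-M_k^-}{2c}\Delta_k+\lambda\vartheta_{k-1}. \tag{3}$$
Given an integer $N$, let $S=\lceil N^{-2}\log_2n\rceil$. For $s=S,\dots,3S$, run (3) for $\lfloor n/(4S+2)\rfloor$ steps with $\lambda=2^{-s}$ and $c=\lambda^N$. Let $\hat\theta_n$ be the coordinatewise extrapolated value of the final iterates.

*Theorem 2.2:* Let $L:[-1,2]^p\to\mathbb R$ be convex, $C^2$ and definable in an o-minimal structure with power expansions, and let Condition 2.2 hold. Let $\theta^*$ be the minimizer of $L$ over $D$ of least norm. Then there is an $N_0(L)$ such that for every $N\ge N_0(L)$
$$\hat\theta_n-\theta^*=O_M(n^{-1/2+4/N}).$$

The Hessian may be singular here, and $\theta^*$ may lie on the boundary of $D$.

Let $\mathbb R_{\mathrm{an},\exp}$ be the structure generated by $\mathbb R_{\rm an}$ and the exponential function. It is o-minimal [6].

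*Theorem 2.3:* Let $p=\nu=1$ and let the noise be i.i.d. standard normal. Let $\hat\theta_n$ be any estimators of the minimizer $\theta^*$, each based on $n$ measurements at sequentially chosen, possibly randomized points.

(a) There is a cost $L(\theta)=(\theta-\theta^*)^2$ for which $\limsup_n n^{1/2+\varepsilon}E|\hat\theta_n-\theta^*|=\infty$ for every $\varepsilon>0$.

(b) There is a strictly convex $C^\infty$ cost, definable in $\mathbb R_{\mathrm{an},\exp}$, for which $\limsup_n n^{\varepsilon}E|\hat\theta_n-\theta^*|=\infty$ for every $\varepsilon>0$.

*Remark:* By Miller's theorem [14], either an o-minimal structure contains the exponential, or all its functions of one variable are polynomially bounded at infinity. Thus (b) applies to every o-minimal structure that contains $\mathbb R_{\rm an}$ and is not polynomially bounded. We leave open the case of polynomially bounded structures without power expansions, if there are any.

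## III. The Analysis

Condition 2.1 has two immediate consequences. A definable function with a finite limit at $0$ approaches that limit at a rate $O(t^\gamma)$. Also, a positive definable function $g$ satisfies
$$t^C\le g(t)\le t^{-C}\qquad\text{for small }t. \tag{4}$$
To get (4), apply the first statement to the inverse function of $g$, or of $1/g$, if either tends to zero.

*Step 1—Reduction to Nested Quantiles:* Let $\iota(t)=\frac12+\frac{t}{2(1+|t|)}$, a homeomorphism of $\mathbb R$ onto $(0,1)$. We shall estimate $t^*=\iota(T)$. The following lemma is proved in the Appendix.

*Lemma 3.1:* The formula determines

- integers $\ell,r,\kappa\ge1$;
- tuples $I_1,\dots,I_k$, each consisting of $p$ distinct indices from $\{1,\dots,r\}$;
- a choice of $\mathrm{opt}=\min$ or $\mathrm{opt}=\max$ for each of the variables $x_1,\dots,x_r\in[0,1]$;
- a continuous semialgebraic function $\Psi(a,x,v_1,\dots,v_k)$, $a\in(0,1)^\ell$, that is Lipschitz in $v$ for the norm $\max_j|v_j|$, with constant $\kappa(\min_i a_i)^{-\kappa}$.

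These data have the following property. Write $F_a[f](x)=\Psi(a,x,f(x_{I_1}),\dots,f(x_{I_k}))$. Whenever $L$ is continuous and definable and $T(L)$ is defined,
$$t^*=\lim_{a_1\to0}\cdots\lim_{a_\ell\to0}\ \operatorname*{opt}_{x_1}\cdots\operatorname*{opt}_{x_r}F_a[L](x). \tag{5}$$

To illustrate the idea, the $i$th coordinate of a unique minimizer equals $\lim_{a\to0}\min_x\max_{x'}\,[x_i+(L(x)-L(x'))/a]$.

The extrema in (5) are typically attained at singular points, where $L$ is hard to estimate. We therefore replace them by quantiles. For a bounded Borel function $g$ on $[0,1]$ and $0<\tau<1$, put
$$Q_\tau g=\inf\{y:\operatorname{mes}\{g\le y\}\ge\tau\}.$$
For $F$ on $[0,1]^r$ and $\tau\in(0,1)^r$, define $Q_\tau F$ by applying $Q_{\tau_r}$ in $x_r$, then $Q_{\tau_{r-1}}$ in $x_{r-1}$, and so on.

These operations are monotone and commute with adding constants, so they are 1-Lipschitz in the supremum norm. They preserve continuity in the remaining variables. They also preserve definability, jointly with $\tau$. As $\tau\to0$ or $\tau\to1$, $Q_\tau g$ tends to $\min g$ or $\max g$, uniformly over equicontinuous families.

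Let $d=\ell+r$ and $w\in(0,1)^d$. Put $a=(w_1,\dots,w_\ell)$. Put $\tau_i=w_{\ell+i}$ if $x_i$ is minimized and $\tau_i=1-w_{\ell+i}$ otherwise, and define
$$\Phi(w;f)=Q_\tau F_a[f].$$
Then $\Phi(\cdot\,;L)$ is definable, and
$$t^*=\lim_{w_1\to0}\cdots\lim_{w_d\to0}\Phi(w;L), \tag{6}$$
$$|\Phi(w;f)-\Phi(w;f')|\le\kappa(\min_i w_i)^{-\kappa}\|f-f'\|_\infty . \tag{7}$$

*Step 2—Quantiles Ignore Singularities:* Write $B^\eta$ for the open $\eta$-neighborhood of a set $B$.

*Lemma 3.2:* Let $F$ be continuous and definable on $[0,1]^r$, and let $B\subset[0,1]^r$ be a closed definable null set. For almost every $\tau$ there is an $\eta>0$ such that
$$Q_\tau(F+\eta1_{B^\eta})=Q_\tau(F-\eta1_{B^\eta})=Q_\tau F. \tag{8}$$

By monotonicity, (8) then holds for all smaller $\eta$. It also yields the implication
$$|\tilde F-F|\le\delta+\eta1_{B^\eta}\quad\Longrightarrow\quad|Q_\tau\tilde F-Q_\tau F|\le\delta . \tag{9}$$

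*Proof:* Let $g$ be continuous on $[0,1]$ and let $Z\subset[0,1]$ be finite. Suppose that $\tau$ differs from the finitely many numbers $\operatorname{mes}\{g<g(z)\}$ and $\operatorname{mes}\{g\le g(z)\}$, $z\in Z$. We claim that a sufficiently small change of $g$ on a sufficiently small neighborhood of $Z$ does not change $y=Q_\tau g$.

If $y\notin g(Z)$, such a change does not alter the sets $\{g\le y'\}$ for $y'$ near $y$. If $y\in g(Z)$, then
$$\operatorname{mes}\{g<y\}<\tau<\operatorname{mes}\{g\le y\},$$
and these inequalities survive any change on a set of small measure. This proves the claim, and with it the case $r=1$.

Let $r>1$ and write $x=(x',x_r)$. For almost every $x'$ the fiber of $B$ over $x'$ is finite. Since $B$ is closed, the fiber of $B^\eta$ lies in any given neighborhood of that fiber when $\eta$ is small. Let $e(x')$ be the supremum of those $\eta\in[0,1]$ for which
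$$Q_{\tau_r}(F\pm\eta1_{B^\eta})(x',\cdot)=Q_{\tau_r}F(x',\cdot)=:F'(x').$$
By the claim and Fubini's theorem, for almost every $\tau_r$ the definable function $e$ is positive almost everywhere. Fix such a $\tau_r$. Then $e$ is positive and continuous outside some closed definable null set $B'$.

By induction, for almost every $(\tau_1,\dots,\tau_{r-1})$ the pair $F',B'$ satisfies (8) with some $\eta'>0$. Choose $\eta>0$ smaller than $\eta'$ and smaller than the minimum of $e$ on the compact complement of $(B')^{\eta'}$. Then
$$|Q_{\tau_r}(F\pm\eta1_{B^\eta})-F'|\le\eta'1_{(B')^{\eta'}},$$
and (8) follows. The set of $\tau$ for which (8) holds with some $\eta>0$ is definable, hence measurable, so it has full measure. ∎

*Step 3—From Many Small Parameters to One:* For an integer $M\ge2$ let
$$W_M=\{w:\ 0<w_1\le1/M,\ \ 0<w_{i+1}\le w_i^M\ \text{ for }1\le i<d\}.$$

*Lemma 3.3:* (a) Let $e\ge0$ be definable on $(0,1)^d$ and positive almost everywhere. Then $e(w)\ge w_d^M$ on $W_M$ for all large $M$.

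(b) For all large $M$ we have $|\Phi(w;L)-t^*|\le Cw_1^\gamma$ on $W_M$.

*Proof:* (a) For $d=1$ this is (4). For $d>1$ let $Z$ be a relatively closed definable null set outside which $e$ is positive and continuous. The function
$$e'(w')=\inf(\{1\}\cup\{t:(w',t)\in Z\})$$
is positive wherever the fiber of $Z$ is finite, hence almost everywhere. By induction $e'(w')\ge w_{d-1}^M$ on the set $W_M$ of dimension $d-1$, for some $M$. Therefore $W_{M+1}\cap Z=\emptyset$.

The sets $W_{M+1}\cap\{w_d=t\}$ are compact. The minimum of $e$ over them is thus a positive definable function of $t$. Apply (4) to it and increase $M$.

(b) Let $\Phi_j(w_1,\dots,w_j)$ be the result of taking the innermost $d-j$ limits in (6). For $j\ge2$ there is a positive definable function $e_j$ such that $|\Phi_j-\Phi_{j-1}|\le w_1$ whenever $w_j<e_j(w_1,\dots,w_{j-1})$. By (a), all these inequalities hold on $W_M$ for large $M$. Finally $|\Phi_1(w_1)-t^*|=O(w_1^\gamma)$. ∎

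*Step 4—Extrapolation with Unknown Exponents:* Directly from (2),
$$|R_S(x;\phi)-R_S(x';\phi')|\le|x-x'|+2^S\max|\phi-\phi'|. \tag{10}$$
We also have
$$|x-x'|\le2^S\big(R_S(x;\phi)+R_S(x';\phi)\big).$$
Indeed, let $P$ and $P'$ attain the two minima. The number $P'P\phi(S)=PP'\phi(S)$ is within $2^SR_S(x;\phi)$ of $x$ and within $2^SR_S(x';\phi)$ of $x'$.

Consequently the extrapolated value $\hat x$ of a sequence $\hat\phi$ satisfies, for any $x\in[0,1]$ and any $\phi$,
$$|\hat x-x|\le2^{S+1}R_S(x;\phi)+2^{2S+1}\max|\hat\phi-\phi| . \tag{11}$$

*Lemma 3.4:* Let $\phi_0$ be definable with a finite limit $x$ at $0$, and let $\phi(s)=\phi_0(2^{-s})$. For every $A>0$ we have $R_S(x;\phi)\le2^{-AS}$ for all large $S$.

*Proof:* Use (1) with $A+2$ in place of $A$. If $\Lambda$ is empty, take $P=1$. Otherwise let $Z$ be the closure of $\{2^{-\lambda}:\lambda\in\Lambda\}$. Since $\Lambda$ is well ordered, $Z\subset[0,z_0]$ with $z_0<1$. For the same reason every point of the closure of $\Lambda$ has a gap on its right, so $Z$ is countable.

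Choose $\sigma\in(0,1]$ and then $\beta\in(0,1)$ so that
$$\Big(\frac2{1-z_0}\Big)^\sigma\le2,\qquad\Big(\frac\beta{1-z_0}\Big)^{\sigma/2}\le2^{-A-1}.$$
Enumerate $Z$ as $\zeta_1,\zeta_2,\dots$. By compactness, the intervals $|z-\zeta_i|<\beta^{2^i}$ with $i\le I$ cover $Z$ for some $I$. The polynomial
$$U(z)=\prod_{i\le I}(z-\zeta_i)^{2^{I-i}}$$
has degree $K=2^I-1$. All its factors have modulus at most one on $Z$, so $|U|\le\beta^K$ there. Moreover $\|U\|\le2^K$ and $U(1)\ge(1-z_0)^K$.

Put $P=(U/U(1))^{\lfloor\sigma S/K\rfloor}$. Then $P\in\mathcal P_S$. For large $S$ its degree is at least $\sigma S/2$, so $|P|\le2^{-(A+1)S}$ on $Z$. Applying $P$ multiplies the sequence $2^{-\lambda s}$ by $P(2^{-\lambda})$. Hence for $s\ge S$
$$|P\phi(s)-x|\le2^{-(A+1)S}\sum|a_\lambda|+C\,2^S2^{-(A+2)S},$$
which is at most $2^{-AS}$ for large $S$. ∎

*Step 5—An Estimator of Order $m$:* Divide $D$ into $J^p$ equal cubes. Let $\Pi_{m,J}$ be the orthogonal projection onto the functions that are, on each cube, polynomials of degree less than $m$ in each variable. Let $(\chi_j)$ be the orthonormal basis of local Legendre polynomials, and put
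$$\hat L_{m,J}=\sum_j\hat c_j\chi_j,\qquad\hat c_j=\frac1n\sum_{k=1}^ny_k\Big(\chi_j(\theta_k)-\int_D\chi_j\Big).$$

Given the noise sequence, the summands of $\hat c_j$ are independent with mean $\int L\chi_j$. The noise drops out of the mean by randomization, as in [10, Theorem 2.2]. There are $(mJ)^p$ basis functions, each bounded by $C_mJ^{p/2}$. The Marcinkiewicz–Zygmund inequality and Condition 2.2 therefore give, uniformly in $J$,
$$\|\hat L_{m,J}-\Pi_{m,J}L\|_\infty=O_M(J^{2p}n^{-1/2}). \tag{12}$$

The operator $\Pi_{m,J}$ acts cube by cube and reproduces polynomials of degree less than $m$. Its norm for $\|\cdot\|_\infty$ does not depend on $J$. The modulus of continuity of $L$ is definable, hence $O(t^\gamma)$, and so
$$\|\Pi_{m,J}L-L\|_\infty\le CJ^{-\gamma}. \tag{13}$$

Let $B\supset\partial D$ be a closed definable null subset of $D$ outside which $L$ is $C^m$. By (4), the derivatives of order $m$ are bounded by $t^{-C}$ outside $B^t$ for small $t$. Taylor's formula gives, for small $\eta\ge2\sqrt p/J$,
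$$|\Pi_{m,J}L-L|\le C\eta^{-C}J^{-m}\qquad\text{outside }B^\eta. \tag{14}$$

Fix $m\ge2$. For integers $N\ge6\kappa$ and $S\ge1$ put
$$w(s)=(2^{-s},2^{-Ns},\dots,2^{-N^{d-1}s}),\qquad\eta=2^{-N^dS},\qquad J=\eta^{-N}.$$
For $S\le s\le3S$ define
$$\phi(s)=\Phi(w(s);L),\qquad\bar\phi(s)=\Phi(w(s);\Pi_{m,J}L),\qquad\hat\phi(s)=\Phi(w(s);\hat L_{m,J}).$$
In this range $\eta^{3/N}\le w_d(s)\le1/2$. Hence the Lipschitz constants in Lemma 3.1 and in (7) are at most $1/\eta$. Since $2^{2S}/\eta\le J$, we get
$$2^{2S}\max|\hat\phi-\bar\phi|\le J\,\|\hat L_{m,J}-\Pi_{m,J}L\|_\infty . \tag{15}$$

Call a pair of positive integers $(N,K)$, $N\ge6\kappa$, *valid* for $m$ if
$$R_S(t^*;\bar\phi)\le KJ^{1-m}\qquad\text{for all }S\ge1. \tag{16}$$
Validity is a nonrandom property of $L$.

*Lemma 3.5:* For every $m\ge2$ there is a valid pair.

*Proof:* The set $\tilde B=\{x:x_{I_j}\in B\text{ for some }j\}$ is closed, definable and null. Let $e(w)$ be the supremum of the radii in $[0,1]$ for which (8) holds for $F_a[L]$, $\tilde B$ and $\tau$. This function is definable, and it is positive almost everywhere by Lemma 3.2.

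Take $M$ as in both parts of Lemma 3.3, and let $N>3M$. For large $S$ and $S\le s\le3S$ we have $w(s)\in W_M$, so
$$e(w(s))\ge\eta^{3M/N}>\eta .$$

The constants in (13) and (14) do not depend on $N$. If $N$ is large enough, then for all large $S$
$$|\Pi_{m,J}L-L|\le\eta^2J^{1-m}+\eta^21_{B^\eta},$$
and consequently
$$|F_a[\Pi_{m,J}L]-F_a[L]|\le\eta J^{1-m}+\eta1_{\tilde B^\eta}.$$
Now (9) gives $\max|\bar\phi-\phi|\le\eta J^{1-m}$.

The definable function $\Phi(t,t^N,\dots,t^{N^{d-1}};L)$ tends to $t^*$ by Lemma 3.3(b). Lemma 3.4 with $A=mN^{d+1}$ gives $R_S(t^*;\phi)\le J^{-m}$ for large $S$. By (10), and since $2^S\eta\le1$, we get $R_S(t^*;\bar\phi)\le2J^{1-m}$ for large $S$. Increasing $K$ takes care of the remaining $S$. ∎

Given $n$, take the largest $S$ with $J^m\le n$. Then $J\asymp n^{1/m}$ for fixed $m$ and $N$. Let $\hat t_{m,N}$ be the extrapolated value of $\hat\phi$, or $1/2$ if there is no such $S$. If $(N,K)$ is valid, then (11), (12), (15) and (16) give
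$$\hat t_{m,N}-t^*=O(J^{2-m})+O_M(J^{2p+1}n^{-1/2})=O_M\big(n^{-1/2+(2p+1)/m}\big). \tag{17}$$

*Step 6—Choosing the Tuning Constants:* We say that a sequence of events holds *with overwhelming probability* if the probabilities of their complements decrease faster than every power of $n$. By Markov's inequality, $X_n=O_M(r_n)$ implies $|X_n|\le n^\varepsilon r_n$ with overwhelming probability, for every $\varepsilon>0$.

We first need a slow estimator whose rate is known. Let $b=(\log\log n)^{1/d}$ and $w_i=e^{-b^i}$. Then $w_{i+1}=w_i^b$ and $w_d=1/\log n$, so $w$ eventually lies in every $W_M$. Put
$$\tilde t=\Phi(w;\hat L_{1,J_0}),\qquad J_0=\lceil n^{1/(8p)}\rceil .$$
By Lemma 3.3(b), (7), (12) and (13), with overwhelming probability
$$|\tilde t-t^*|\le Ce^{-\gamma b}+n^{-\gamma}\le\frac1{2b}. \tag{18}$$

Enumerate the pairs $(N,K)$ in a fixed order. Say that a pair *passes* for $m$ if
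$$R_S(\tilde t;\hat\phi)\le KJ^{1-m}+1/b\qquad\text{for all }1\le S\le\log\log n .$$
For fixed $m$ and $N$, the numbers $J$ occurring here are bounded by a power of $\log n$. Thus (10), (12), (15) and (18) show that, with overwhelming probability,
$$|R_S(\tilde t;\hat\phi)-R_S(t^*;\bar\phi)|\le1/b\qquad\text{for all these }S.$$
A valid pair therefore passes with overwhelming probability. An invalid pair violates (16) at a fixed $S$ by a fixed amount. Since $b\to\infty$, it fails with overwhelming probability.

Let $\hat t_m=\hat t_{m,N}$, where $(N,K)$ is the first passing pair among the first $n$ pairs. If none passes, put $\hat t_m=1/2$. Only finitely many pairs precede the first valid one, so that pair is selected with overwhelming probability. By (17), for each fixed $m$ the interval
$$V_m=\{x:|x-\hat t_m|\le n^{-1/2+(2p+2)/m}\}$$
contains $t^*$ with overwhelming probability.

Let $\hat t$ be the midpoint of $V_2\cap\dots\cap V_{m'}$, where $m'\le n$ is the largest index for which this set is nonempty. For each fixed $m$, with overwhelming probability $m'\ge m$ and both $\hat t$ and $t^*$ lie in $V_m$.

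Finally, truncate $\hat t$ to $[1/n,1-1/n]$ and apply $\iota^{-1}$ to obtain $\hat T_n$. Since $\iota^{-1}$ is Lipschitz near $t^*$,
$$|\hat T_n-T|\le Cn^{-1/2+(2p+2)/m}$$
with overwhelming probability. On the exceptional event we still have $|\hat T_n|\le n$, so the same bound holds in every $L_q$-norm. As $m$ is arbitrary, Theorem 2.1 is proved. ∎

*Proof of Theorem 2.2:* The mean field of (3) is
$$g(\theta)=\lambda\theta+E\Big[\frac{L(\theta+c\Delta)-L(\theta-c\Delta)}{2c}\Delta\Big].$$
On $D$ it differs from $\lambda\theta+\nabla L(\theta)$ by $O(c)$. The supremum distance between its Jacobian and $\lambda I+\nabla^2L$ is a definable function of $c$ that tends to zero, so it is $O(c^\gamma)$.

Take $N\ge6$ with $N\gamma>1$, and $c=\lambda^N$. For small $\lambda$ the field $g$ is strongly monotone with modulus $\lambda/2$. Hence there is a unique $\bar\vartheta=\bar\vartheta(\lambda)\in D$ with
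$$\langle g(\bar\vartheta),\theta-\bar\vartheta\rangle\ge0\qquad\text{for all }\theta\in D .$$
This point is definable in $\lambda$. By strong monotonicity it lies within $O(c/\lambda)$ of the minimizer of $L+\lambda|\theta|^2/2$ over $D$. It therefore tends to $\theta^*$ as $\lambda\to0$.

We bound $e_k=|\vartheta_k-\bar\vartheta|^2$ using the weighting of [17]. The variables $\xi_k=G_k-g(\vartheta_{k-1})$ are martingale differences for the filtration generated by the whole noise sequence and the past perturbations. Both $G_k$ and $\xi_k$ are $O_M(1/c)$. Projection onto $D$ is nonexpansive, so
$$e_k\le\Big(1-\frac2k\Big)e_{k-1}-\frac4{\lambda k}\langle\xi_k,\vartheta_{k-1}-\bar\vartheta\rangle+\frac{4|G_k|^2}{\lambda^2k^2}.$$
Multiplying by $k(k-1)$ and summing gives
$$k(k-1)e_k\le-\frac4\lambda\sum_{i=2}^k(i-1)\langle\xi_i,\vartheta_{i-1}-\bar\vartheta\rangle+\frac4{\lambda^2}\sum_{i=2}^k|G_i|^2 .$$

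For $q\ge2$ let $H$ be the maximum of $kE^{1/q}e_k^q$ over the run. By the Burkholder, Minkowski and Cauchy–Schwarz inequalities, the first sum has $L_q$-norm at most $CkH^{1/2}/c$. It follows that
$$H\le p+\frac{CH^{1/2}}{\lambda c}+\frac C{(\lambda c)^2}.$$
Thus $\vartheta_k-\bar\vartheta=O_M((\lambda c)^{-1}k^{-1/2})$, uniformly over the runs.

Apply (11) and Lemma 3.4, with $A=N^2+1$, to each coordinate of $\bar\vartheta$. Since $(\lambda c)^{-1}\le2^{3(N+1)S}$, we obtain
$$\hat\theta_n-\theta^*=O(n^{-1})+O_M\big(2^{(3N+5)S}S^{3/2}n^{-1/2}\big).$$
For $N\ge6$ we have $(3N+5)/N^2<4/N$, and the theorem follows. ∎

## IV. Lower Bounds

We prove Theorem 2.3, beginning with (b). The minimum will be so flat that a neighborhood of radius $1/\log n$ is invisible. Outside that neighborhood, an analytic factor will imitate a shift of the minimizer.

*The Family of Costs:* For a real power series $g=\sum g_{ij}u^iv^j$ put $\|g\|=\sum|g_{ij}|2^{i+j}$. The series of finite norm form a Banach algebra in which the polynomials are dense. For $|u|\le1/2$ substitute $v=u\log|u|$, and define
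$$f_g(u)=e^{-1/u^2}\big(1+u^2g(u,v)\big),\qquad f_g(0)=0.$$
Since $uv'=u+v$, induction gives
$$f_g^{(k)}(u)=e^{-1/u^2}u^{-3k}g_k(u,v), \tag{19}$$
where $g_k$ is analytic near $[-1,1]^2$, and is a polynomial if $g$ is. In particular $f_g\in C^\infty$.

The function $h(u)=u^2g(u,v)$ and its first two derivatives are bounded by $C\|g\|$, and
$$f_g''=e^{-1/u^2}\big[(4u^{-6}-6u^{-4})(1+h)+4u^{-3}h'+h''\big].$$
Hence there is a $\rho>0$ such that $f_g$ is strictly convex, with minimizer $0$, whenever $\|g\|<\rho$.

Let $X=(0,1)\times\{\|g\|<\rho\}$, which is a Baire space. To $(\theta^*,g)\in X$ associate the cost $L(\theta)=f_g((\theta-\theta^*)/2)$. It is definable in $\mathbb R_{\mathrm{an},\exp}$ and depends continuously on $(\theta^*,g)$ in the supremum norm.

For any sequential design, the Kullback–Leibler divergence between the laws of the data under $L$ and $L'$ is at most $n\|L-L'\|_\infty^2/2$. The sets
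$$X_j=\{(\theta^*,g):E\min(1,|\hat\theta_n-\theta^*|)\le jn^{-1/j}\text{ for all }n\}$$
are therefore closed. Any point outside their union proves (b). By Baire's theorem it suffices to show that each $X_j$ has empty interior.

*Lemma 4.1:* Let $k$ be a fixed positive integer. For large $n$ there are polynomials $Y_n(u,v)$ such that $1-Y_n$ is divisible by $u^k$, $\|Y_n\|\le n^{o(1)}$, and
$$|Y_n(u,u\log|u|)|\le1/n\qquad\text{for }1/\log n\le|u|\le1/2 .$$

*Proof:* Let $l=\lceil(\log n)^{1/2}(\log\log n)^{-1/4}\rceil$ and $\omega(z)=\prod_{a=l}^{2l-1}(z-a)^l$. Integrating around all the poles, put
$$Y_n=\frac{\omega(0)}{2\pi i}\oint\frac{|u|^{2z}}{z\,\omega(z)}\,dz .$$
This is $\omega(0)$ times a divided difference of order $l^2$, at nonnegative nodes, of the function $z\mapsto e^{-sz}$, where $s=-\log u^2$. Hence
$$|Y_n|\le\frac{(2l)^{l^2}s^{l^2}}{(l^2)!}\le\Big(\frac{2es}l\Big)^{l^2}.$$
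For $s\le2\log\log n$ the right side is at most $\exp(-\gamma\log n\sqrt{\log\log n})$, which is less than $1/n$ for large $n$.

By the residue theorem,
$$Y_n=1+\sum_{a=l}^{2l-1}\sum_{b=0}^{l-1}c_{ab}\,u^{2a-b}v^b,\qquad c_{ab}=\frac{2^b\omega(0)}{2\pi i\,b!}\oint_{|z-a|=1/2}\frac{(z-a)^b}{z\,\omega(z)}\,dz .$$
On the circle $|z-a|=1/2$ we have
$$\prod_{a'=l}^{2l-1}|z-a'|\ge2^{-l}(a-l)!\,(2l-1-a)!\ge4^{-l}(l-1)!,$$
while $\prod a'\le4^l\,l!$. Thus $|c_{ab}|\le32^{l^2}$, and $\|Y_n\|\le e^{Cl^2}=n^{o(1)}$. Finally $2a-b>l\ge k$ for large $n$. ∎

*Proof of Theorem 2.3:* Suppose that $X_j$ has an interior point $(\theta^*,g)$. We may take $g$ to be a polynomial. Write $f=f_g$ and $\delta=n^{-1/(2j)}$. Take $Y_n$ from Lemma 4.1 with $k=6j+2$, and set
$$\tilde f=f+(1-Y_n)\sum_{i=1}^{2j}\frac{\delta^i}{i!}f^{(i)} .$$
By (19) and the divisibility of $1-Y_n$, we have $\tilde f=f_{\tilde g}$ for a polynomial $\tilde g$ with $\|\tilde g-g\|\le\delta n^{o(1)}\to0$. Hence $(\theta^*+2\delta,\tilde g)\in X_j$ for large $n$.

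By Taylor's formula,
$$\tilde f(u)-f(u+\delta)=-Y_n\sum_{i=1}^{2j}\frac{\delta^i}{i!}f^{(i)}(u)+O(1/n).$$
For $|u|\ge1/\log n$ the right side is $O(1/n)$ by the lemma. The same holds for $|u|<1/\log n$, because there $|Y_n|\le n^{o(1)}$ and $|f^{(i)}|\le Ce^{-(\log n)^2/2}$.

The costs associated with $(\theta^*,g)$ and $(\theta^*+2\delta,\tilde g)$ thus differ by $O(1/n)$. The total variation distance between the two laws of the data therefore tends to zero. On the other hand, both points belong to $X_j$. Under each law, $\hat\theta_n$ is at distance less than $\delta$ from the corresponding minimizer with probability at least $1-j\delta$. These two events are disjoint, which is a contradiction. This proves (b).

For (a) use the same argument with $X=(0,1)$, the costs $(\theta-\theta^*)^2$, the bound $jn^{-1/2-1/j}$ in the definition of $X_j$, and $\delta=n^{-1/2-1/(2j)}$. Moving $\theta^*$ by $2\delta$ changes the cost by $o(n^{-1/2})$, which gives the same contradiction. ∎

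## Appendix

We have used the following properties of o-minimal structures [5].

1. A set described by a first-order formula in terms of definable sets is definable. In particular, suprema and limits of definable families are definable.
2. In a definable family of subsets of $[0,1]$ the number of components is bounded. Hence their Lebesgue measure is a definable function of the parameter.
3. A definable function of one variable is piecewise continuous and either constant or strictly monotone on each piece. For each $m$, a definable function on an open set is $C^m$ outside a closed definable null set. The closure of a definable null set is null.
4. Taking the closure preserves dimension. For a nonempty definable set $Z$, both $\overline Z\setminus Z$ and the set of discontinuities of a definable function on $Z$ have dimension less than $\dim Z$.

*Proof of Lemma 3.1:* An *expression* is a function of $z$ in a unit cube that has the form of the right side of (5), with $z$ as an additional argument of $\Psi$. We require each limit to exist uniformly in $z$, for every continuous $L$ definable in an o-minimal structure. Expressions are then continuous and definable. All constructions below are independent of $L$.

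Continuous semialgebraic functions are expressions. The class is closed under sums, negation, pairwise minima and maxima, substitution of coordinates or constants, and minimization over a coordinate. Indeed, these operations commute with uniform limits. After bound variables and parameters are renamed, the operations "opt" can be moved to the front, with min and max interchanged under negation. The form of the Lipschitz bound is preserved.

Call $\{g=0,\ h>0\}$ a *basic set*, and $\{g=0\}$ a *zero set*, when $g,h\ge0$ are expressions. For a basic set $X$, with the convention $\operatorname{dist}(z,\emptyset)=\infty$, we have
$$\min\{1,\operatorname{dist}(z,X)\}=\lim_{a_1\to0}\lim_{a_2\to0}\min\Big\{1,\ \min_x\Big[|z-x|+\frac{g(x)+(a_1-h(x))^+}{a_2}\Big]\Big\}. \tag{20}$$
The inner limit is the truncated distance to the compact set $\{g=0,\ h\ge a_1\}$, and these sets increase to $X$. Both limits are uniform by Dini's theorem. Placing the parameters of $g$ and $h$ after $a_1,a_2$ shows that (20) is an expression. In particular, the closure of a basic set is a zero set.

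Finite unions of basic sets form a Boolean algebra. We show that this class is also closed under a coordinate projection $\pi$. The projection of a zero set is a zero set, by minimization over the dropped coordinate. Now let $Z=\pi\{g=0,\ h>0\}$, where we may assume $h\le1$. Then $\overline Z$ is a zero set, and so is
$$H=\{(\pi x,c):g(x)=0,\ 0\le c\le h(x)\}.$$
Hence
$$Z'=\Big\{z:(z,0)\in\overline{(\overline Z\times[0,1])\setminus H}\Big\}$$
is a zero set.

On $\overline Z$ put $\varphi(z)=\max\{h(x):g(x)=0,\ \pi x=z\}$, so that $Z=\{\varphi>0\}$. A point of $\overline Z$ lies outside $Z'$ exactly when $\varphi$ is bounded away from zero on a relative neighborhood of it. Therefore
$$Z=(\overline Z\setminus Z')\cup(Z\cap Z').$$
The first set is basic, and the second is again the projection of a basic set.

Every point of $Z\cap Z'$ is either a discontinuity of $\varphi|_Z$ or a point of the closure of $\overline Z\setminus Z$. By property 4, $\dim(Z\cap Z')<\dim Z$ unless $Z$ is empty. If $Z\subset[0,1]^j$, then $j+1$ repetitions of this step leave an empty remainder, whatever $L$ is. So $Z$ is a finite union of basic sets.

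Now map each set defined by a formula into the open unit cube by applying $\iota$ coordinatewise. Polynomial conditions give semialgebraic sets, which are finite unions of basic sets. The graph of $L$ gives the zero set of $\min_{x\in D}|z-\iota(x,L(x))|$, and this is an expression because $\iota$ is Lipschitz and semialgebraic. By induction on the formula, $\{t^*\}$ is a finite union of basic sets.

Taking the minimum of (20) over these sets shows that $|z-t^*|$ is an expression on $[0,1]$. Setting $z=0$ gives (5). ∎
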